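# Jamming universality in multilayer models: corners, curvature and cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field theory of jamming in a network with $K$ hidden units is governed by $K$-dimensional Parisi flow equations. Franz, Hwang and Urbani argued that their critical solutions always have the exponents of hard spheres. We prove a classification of these solutions which confirms the prediction in a wide setting and shows where it fails. For every polyhedral constraint, in any dimension and with arbitrary corners, the exponents are those of hard spheres. For smooth constraints the same holds unless an explicit balance between load and curvature is exact, in which case a second set of exponents is forced. For a family of polynomial constraints with a cusp, the hard-sphere class is impossible and, away from that balance, the exponents are rational numbers depending on the order of the cusp. The results are theorems about the mean-field equations. The existence of critical solutions is not proved.

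---

Jamming is characterized by three power laws. They describe the shrinking of the space of solutions, the small gaps and the weak forces, with exponents $\kappa$, $\gamma$ and $\theta$. These exponents were computed for hard spheres in infinite dimension [2] and found again in the non-convex perceptron [3,4]. In both models a constraint involves one effective field.

In a multilayer network a constraint involves $K$ fields, which must lie in a region $\mathcal R\subset\mathbb R^K$. Franz, Hwang and Urbani [1] asked whether this produces new universality classes. They assumed a power-law order parameter and a factorized scaling form near $\partial\mathcal R$, recovered the equations of hard spheres, and discarded the corners of $\mathcal R$ by power counting. Infinitely wide two-layer networks were later studied by replica methods in [5].

The scalar theory has since become rigorous. Parisi and Zamponi [6] derived the relation $\gamma=1/(2+\theta)$ of Wyart [7] from the scaling equations. A computer-assisted work by OpenAI [8] obtained the exponents from the microscopic perceptron at margin $-1$, with no scaling assumption. Both works concern a half-line constraint. To our knowledge the reduction from $K$ dimensions has remained heuristic.

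Here we prove the reduction and determine its limits. We keep a weak form of the power-law hypothesis of [1], but assume no scaling form or factorization for the flow.

### Definition

Consider $K$ hidden units with disjoint receptive fields and $\alpha$ patterns per weight. A pattern is satisfied when its fields lie in the closed set $\mathcal R=\{h:\Delta(h)\ge0\}$. Let $d(h)$ be the distance to $\mathcal R$, and write $\tau=1-q$.

At isostatic jamming the rescaled order parameter is a nondecreasing, right-continuous, integrable function $x:[0,1)\to[0,\infty)$. Put $\lambda(q)=\int_q^1x$. The first flow equation of [1] and its boundary condition are

$$\partial_qf=-\tfrac12\left(\nabla^2f+x|\nabla f|^2\right),\qquad \left|\sqrt{-2\lambda f}-d\right|\le C\sqrt\tau .\tag{1}$$

The second flow equation says that $P(q,\cdot)$ is the law of the diffusion

$$dh_q=-x\varphi_q\,dq+dB_q,\qquad \varphi_q=-\nabla f(q,h_q),\qquad h_0=0.\tag{2}$$

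We call $x$ a **critical solution** if

$$\alpha\,\mathbb E|\varphi_q|^2=\int_0^q\lambda^{-2}\quad\text{for }q\in\operatorname{supp}(dx),\tag{3}$$

$$\lim_{q\to1}\frac{\tau x(q)}{\lambda(q)}=\beta=\frac{\kappa-1}{\kappa}\in\left(0,\tfrac12\right).\tag{4}$$

Here $x(0^-)=0$. Equation (3) is the self-consistency equation of [1], and (4) is its power-law hypothesis, with $1<\kappa<2$.

We shall see that the terminal field $h_1$ and force $\varphi_1$ exist. The exponents $\gamma,\theta$ are defined, as $\epsilon\to0$, by

$$C_h(\epsilon)=\mathbb P\big(0<\operatorname{dist}(h_1,\partial\mathcal R)\le\epsilon\big)=\epsilon^{1-\gamma+o(1)},\qquad C_f(\epsilon)=\mathbb P\big(0<|\varphi_1|\le\epsilon\big)=\epsilon^{1+\theta+o(1)}.$$

We treat three kinds of region, always with $\emptyset\ne\mathcal R\ne\mathbb R^K$.

- **Polyhedral.** $\mathcal R$ is a finite union of closed convex polyhedra with nonempty interiors. This includes the ReLU machine of [1]. It also includes ReLU decoders of any depth, for all but finitely many margins.
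- **Smooth.** $\Delta$ is $C^4$ with derivatives of polynomial growth, and $|\nabla\Delta|\ge c(1+|h|)^{-C}$ on $\{\Delta=0\}$. This includes the parity machine at margin $\sigma\ne0$ and the soft committee at $|\sigma|<K$, $\sigma\notin K+2\mathbb Z$.
- **Cusp of even order $k\ge2$.** Here $K=2$ and $\Delta=z_1^{2k}-z_2^2$, where $z_{1,2}=(h^{(1)}\pm h^{(2)})/\sqrt2$. This constraint is symmetric in the two units.

Let $\mathrm{II}$ be the derivative of the outward normal along $\partial\mathcal R$, which is nonnegative for convex regions. Put $A_1=|\varphi_1|\,\mathrm{II}(h_1)$, with $A_1=0$ if $\varphi_1=0$ or if $\mathcal R$ is polyhedral. The **load** and the **curvature term** are

$$Z=\mathbb E[h_1\cdot\varphi_1],\qquad Z_c=\mathbb E\operatorname{tr}A_1 .$$

### Results

For $\mathcal R=[0,\infty)$ and $\lambda=\tau^\beta$, the solution of (1) is self-similar: $\lambda\,\partial_hf=\sqrt\tau\,m(h/\sqrt\tau)$. Let $\mu(\beta)$ be the principal eigenvalue of $-\mathcal L$ on $L^2(e^{2\Phi}dt)$, where

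$$\mathcal L=\tfrac12\partial_t^2+\Phi'\partial_t,\qquad \Phi'(t)=\tfrac t2+\beta m(t).\tag{5}$$

We show that $\mu(\beta)=\beta$ has a unique root $\beta_*\in(\frac14,\frac13)$, and that $\mu(\beta)=2\beta$ has a unique root $\beta_\dagger\in(\frac16,\frac14)$. The first is the hard-sphere value. It is certified in [8] that $0.2936533<\beta_*<0.2936535$.

**Theorem.** *Let $x$ be a critical solution. Put $\mu_{\mathcal R}=\mu(\beta)$ for a polyhedral or smooth region, and $\mu_{\mathcal R}=\min\{\mu(\beta),\frac12-\beta+\frac1{2k}\}$ for a cusp. Then the gap and force exponents exist, and*

$$\gamma=1-2\mu_{\mathcal R},\qquad 1+\theta=\frac{\mu_{\mathcal R}}{1/2-\beta}.$$

*Moreover $Z\ge Z_c$. One has $\mu_{\mathcal R}=\beta$ if $Z>Z_c$, and $\mu_{\mathcal R}=2\beta$ if $Z=Z_c$. Thus $\beta$ is given by the following table.*

| Region | $Z>Z_c$ | $Z=Z_c$ |
|---|---|---|
| polyhedral | $\beta_*$ | impossible |
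| smooth | $\beta_*$ | $\beta_\dagger$ |
| cusp of order $k$ | $\min\{\beta_*,\frac{k+1}{4k}\}$ | $\min\{\beta_\dagger,\frac{k+1}{6k}\}$ |

**Corollary.**

1. *For a cusp of order $k\ge6$, no critical solution is in the hard-sphere class. If $Z>Z_c$, then*
$$\kappa=\frac{4k}{3k-1},\qquad\gamma=\frac{k-1}{2k},\qquad\theta=\frac2{k-1}.$$
2. *The ReLU and parity machines of [1] have no critical solution at any $\sigma>0$.*

The first statement uses $\beta_*>7/24$ from [8]. For all sufficiently large $k$ our bound $\beta_*>1/4$ suffices. The second extends the known role of the sign of the margin in the perceptron [3]. Curvature is also known to produce hypostatic jamming of non-spherical particles [9].

### Analytical approach

The force $\varphi_q$ and the shifted field $\pi_q=h_q-\lambda\varphi_q$ are martingales. For any closed region, their remaining fluctuations are of order $\tau^{1/2-\beta}$ and $\tau^{1/2}$. Self-consistency gives an exact sum rule: their covariance is $Z\tau$. This is a multidimensional, integrated counterpart of the identity in [6]. The control and martingale viewpoint comes from [10,11], and the force martingale and its two scales appear for $K=1$ in [8].

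We then compute the same covariance geometrically. The layer near a wall has probability $\tau^{\mu}$ and contributes $\tau^{1-\beta+\mu}$. Curvature contributes $Z_c\tau$, with a correction of order $\tau^{1+\beta}$. Comparing with the sum rule selects $\beta$.

Corners need a separate argument. The estimate in [1] suppresses them by a factor $\tau^{1/2}$ relative to walls. But in a quadrant the two coordinates are independent, so the true factor is $\tau^\mu\gg\tau^{1/2}$. We prove that every corner has probability at most $\tau^{1-2\beta}$, and that $\mu(\beta)<1-2\beta$ for every $\beta$. A cusp escapes this bound because it is long and narrow.

### Conclusions

Dimensional reduction holds for all polyhedral constraints, and for smooth ones unless $Z=Z_c$. It cannot hold for all polynomial constraints. Three questions remain open here for $K\ge2$: which regions admit critical solutions, whether (4) can be derived as in [8], and whether the finite networks follow these equations at jamming.

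---

# Supplementary Material

## I. Basic formalism

Write $V=-f$, $u=\lambda V$, $b=x/\lambda$, $r=\frac12-\beta$ and $\tau_p=1-p$. Hypothesis (4) gives

$$\lambda=\tau^{\beta+o(1)},\qquad x\asymp\lambda/\tau,\qquad \lambda(1-\tau/2)\asymp\lambda(1-\tau),\qquad \lambda\int_q^1\lambda^{-1}\le C\tau$$

near $q=1$. Equation (1) is understood in time-integrated form. Its solutions are required to have continuous spatial derivatives of polynomial growth and a gradient of linear growth, locally uniformly in $q<1$. In this section $\mathcal R$ is any nonempty closed set.

**Lemma 1.** *Equation (1) has a unique solution. It satisfies*

$$\operatorname{Hess}u\le I,\qquad |\nabla u|\le\sqrt{2u},\qquad u\le\tfrac12d^2+C\tau,\qquad d\le\sqrt{2u}+\sqrt{K\tau}.\tag{6}$$

*If $\mathcal R$ is convex, so is $u$.*

*Proof.* First solve on $[0,q_n]$ with terminal value $V=d^2/2\lambda(q_n)$. The standard control representation, as in [10], is

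$$V(q,h)=\inf_a\mathbb E\left[\frac12\int_q^{q_n}x|a|^2+\frac{d^2\big(h-\int_q^{q_n}xa+B_{q_n}-B_q\big)}{2\lambda(q_n)}\right],$$

with the infimum over adapted controls. Convexity for convex $\mathcal R$ follows.

Shift $h$ by $\pm z$ and $a$ by $\pm z/\lambda(q)$. Since $d^2-|h|^2$ is concave, the second difference of $V$ is at most $|z|^2/\lambda(q)$. This is the first bound. The second follows from $0\le u(h-\nabla u)\le u-\frac12|\nabla u|^2$. For the third, compare with a one-point region $\{y\}\subset\mathcal R$, whose solution is $|h-y|^2/2\lambda+\frac K2\int_q^{q_n}\lambda^{-1}$. For the fourth, bound $d(h)$ by the total displacement plus the terminal distance, and apply Cauchy–Schwarz.

These bounds are uniform in $n$. Interior parabolic estimates then give a subsequential limit as $q_n\to1$ with the required regularity.

For uniqueness, let $\tilde V$ be another solution, and start the diffusion of $V$ at $(q,h)$. Along it, $V$ is a nonnegative supermartingale, so $\mathbb E\,d(h_p)$ is bounded. Also $\tilde V-V$ has drift $\frac x2|\nabla\tilde V-\nabla V|^2\ge0$. Hence

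$$(\tilde V-V)(q,h)\le\mathbb E(\tilde V-V)(p,h_p)\le C_{q,h}\sqrt{\tau_p}/\lambda(p)\longrightarrow0 .$$

Exchange the two solutions. ∎

By Itô's formula, $\varphi$ and $\pi=h-\lambda\varphi$ are martingales for the Brownian filtration $(\mathcal F_q)$, and

$$\lambda\,d\varphi=(\operatorname{Hess}u)\,dB,\qquad d\pi+\lambda\,d\varphi=dB.\tag{7}$$

Write $Y\prec\tau^c$ if every $L^\ell$ norm of $Y$, $\ell<\infty$, is $O(\tau^{c-\delta})$ for every $\delta>0$.

**Lemma 2.** *The limits $h_1=\pi_1\in\mathcal R$ and $\varphi_1$ exist and have all moments. One has*

$$\sup_{p\ge q}|\varphi_p-\varphi_1|\prec\tau^r,\qquad\sup_{p\ge q}|\pi_p-\pi_1|\prec\tau^{1/2}.$$

*Almost surely, $\varphi_1\cdot v\le0$ for the initial velocity $v$ of every $C^1$ curve in $\mathcal R$ starting at $h_1$.*

*Proof.* Let $x(q)>0$. Itô's formula gives

$$V(p,h_p)+\frac12\int_q^px|\varphi|^2=V(q,h_q)+\int_q^p\varphi\cdot dB.$$

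Since $x$ is nondecreasing, the exponential martingale inequality gives, for each fixed $c\in\mathbb R^K$,

$$\int_q^p(\varphi-c)\cdot dB\le\frac14\int_q^px|\varphi-c|^2+\frac{2\ell}{x(q)}\quad\text{for all }p\ge q,\tag{8}$$

with probability at least $1-e^{-\ell}$. Taking $c=0$ at a fixed $q$ shows that $\sup_pV(p,h_p)$ and $\int x|\varphi|^2$ have all moments. Thus $h_p$ converges, $\sup_p|h_p|$ has all moments, and $h_1\in\mathcal R$ by (6).

Put $\bar\varphi=\lambda^{-1}\int_q^1x\varphi$ and $\hat B=B_1-B_q$, so that $h_q-h_1=\lambda\bar\varphi-\hat B$. The Itô identity, $V\ge0$ and the third bound in (6) give

$$\frac12\int_q^1x|\varphi-\bar\varphi|^2+\frac{|h_q-h_1|^2-d(h_q)^2}{2\lambda}\le\int_q^1\varphi\cdot dB-\bar\varphi\cdot\hat B+\frac{|\hat B|^2+C\tau}{2\lambda}.$$

Both terms on the left are nonnegative. Apply (8) with $\ell=\tau^{-\delta}$ to all $c$ in a grid of mesh $\tau^2$ in the ball of radius $\tau^{-1}$, and choose the $c$ closest to $\bar\varphi$. The exceptional probability is smaller than any power of $\tau$. Absorbing the quadratic term, we get

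$$\int_q^1x|\varphi-\bar\varphi|^2\prec\tau^{1-\beta},\qquad|h_q-h_1|^2-d(h_q)^2\prec\tau.\tag{9}$$

Let $M$ and $M'$ be the $x$-weighted averages of $\varphi$ over $[1-\tau,1-\tau/2]$ and $[1-\tau/4,1-\tau/8]$. By (9), $M'-M\prec\tau^r$. Conditioning at the times $1-\tau/2$ and $1-\tau/4$ shows that $\varphi_{1-\tau/2}-M$ and $\varphi_{1-\tau/4}-M$ are both $\prec\tau^r$. Summing over dyadic scales and using Doob's inequality gives the bound on $\varphi$. The bound on $\pi$ follows from

$$h_q-h_1=\lambda\varphi_1+\int_q^1x(\varphi-\varphi_1)-\hat B.$$

Finally, $\beta<1/2$. So almost surely along dyadic $\tau$ we have $h_q-h_1=\lambda\varphi_1+o(\lambda)$ and $|h_q-h_1|^2\le d(h_q)^2+o(\lambda^2)$. Testing $d(h_q)$ on the curve at parameter $s\lambda$ gives $|\varphi_1|^2\le|\varphi_1-sv|^2$. Let $s\downarrow0$. ∎

Define the conditional covariance and its mean,

$$\mathcal C_q=\mathbb E\big[(\pi_1-\pi_q)\cdot(\varphi_1-\varphi_q)\mid\mathcal F_q\big],\qquad\Gamma(q)=\mathbb E\,\mathcal C_q.$$

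**Lemma 3 (sum rule).** *Under (3), $\Gamma(q)=Z\tau$ for every $q\in\operatorname{supp}(dx)$.*

*Proof.* Let $M=\operatorname{Hess}V(q,h_q)$ and $\Xi=\alpha\mathbb E|\varphi_q|^2-\int_0^q\lambda^{-2}$. Itô's formula gives

$$(\mathbb E|\varphi|^2)'=\mathbb E\operatorname{tr}M^2,\qquad(\mathbb E\operatorname{tr}M)'=x\,\mathbb E\operatorname{tr}M^2,\qquad(\mathbb E\,\pi\cdot\varphi)'=\mathbb E\operatorname{tr}(M-\lambda M^2).$$

The measure $\Xi\,dx$ vanishes by (3). So the first two identities give $\alpha\mathbb E\operatorname{tr}M=c+x\Xi+1/\lambda$ for a constant $c$. The third becomes $(\alpha\mathbb E\,\pi\cdot\varphi+\lambda\Xi)'=c$.

The bracket vanishes at $q=0$, because $\pi_0=-\lambda\varphi_0$. Hence $\alpha\mathbb E\,\pi_q\cdot\varphi_q=cq$ on the support. By (4) the support accumulates at $1$, so $c=\alpha Z$. Finally $\Gamma(q)=Z-\mathbb E\,\pi_q\cdot\varphi_q$. ∎

## II. Scaling solutions near the SAT/UNSAT transition

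### The half-line profile

Take $\mathcal R=[0,\infty)$ and start (2) from any point. Call the process $\tilde y$, and put $\tilde\psi=-\varphi$ and $\tilde g=\pi$. The function $u$ is convex and nonincreasing, so by (6)

$$0\le u''\le1,\qquad0\le\lambda\tilde\psi\le\tilde y_-+C\sqrt\tau.$$

By (7), the martingales $\tilde g,\tilde\psi$ are bounded in every $L^\ell$. Their limits satisfy

$$\tilde g_1\ge0,\qquad\tilde\psi_1\ge0,\qquad\tilde g_1\tilde\psi_1=0.\tag{10}$$

Indeed $\tilde g_1=\tilde y_1\ge0$ by (6) and the supermartingale property of $V$. If $\tilde y_1>0$, then eventually $\tilde\psi\le C\sqrt\tau/\lambda\to0$.

Consequently $m_\tau(t)=-u'(1-\tau,t\sqrt\tau)/\sqrt\tau$ lies between $t_-$ and $t_-+C$. For $\lambda=\tau^\beta$, uniqueness shows that $m_\tau=m$ does not depend on $\tau$. Under (4), the rescaled coefficients converge to those of $\tau^\beta$. The bounds (6), interior estimates and uniqueness give $m_\tau\to m$ locally uniformly, hence

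$$\sup_t\frac{|m_\tau(t)-m(t)|}{1+|t|}\longrightarrow0.\tag{11}$$

The same argument shows that $m$ is continuous in $\beta$ in this norm.

Put $H=-m'$. Differentiating (1) gives

$$\mathcal Lm=rm,\qquad\mathcal LH=-\beta H(1-H).\tag{12}$$

The function $H$ is not constant, so ODE uniqueness improves $0\le H\le1$ to $0<H<1$. Thus $e^{2\Phi}H'$ is strictly decreasing. If $H'(t_0)\ge0$, then $H\le H(t_0)<1$ on $(-\infty,t_0]$, which contradicts $m\ge t_-$. So $H'<0$.

It follows that $H$ decreases from $1$ to $0$, and $\Phi''=\frac12-\beta H\in(r,\frac12)$. Both $m$ and $t+m$ are strictly positive, and $m(+\infty)=0$ by (6).

The operator $-\mathcal L$ is conjugate to the confining Schrödinger operator $-\frac12\partial_t^2+\frac12(\Phi'^2+\Phi'')$. Its ground state $\chi$ is positive, and $\chi,\chi'$ decay faster than any power.

This is the operator used in [8]. The bounds on the profile stated there show that its primitive satisfies the boundary condition in (1), so by Lemma 1 that profile is $m$.

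### The principal eigenvalue

**Lemma 4.** *For each $\eta>0$ there are $\epsilon,L,C>0$ with the following property. Suppose that, up to a stopping time $s_*$,*

$$dt_s=(\Phi'(t_s)+\epsilon_s)\,ds+d\tilde B_s,\qquad|\epsilon_s|\le\epsilon(1+|t_s|).$$

*Then $\mathbb P(s_*>s,\ |t_s|\le M)\le CM^Ce^{-(\mu-\eta)s}$ for $M\ge1$. If $|t_0|\le1$, then $\mathbb P(|t|\le L\text{ on }[0,s\wedge s_*])\ge C^{-1}e^{-(\mu+\eta)s}$.*

*Proof.* Take $\Theta=\chi+c(1+t^2)^{-\ell}$ with $2\ell r>\mu$. The operator $\mathcal L+\mu$ is negative on the second term outside a compact set. For small $c$ we therefore have $\mathcal L\Theta\le-(\mu-\eta/2)\Theta$ and $(1+|t|)|\Theta'|\le C\Theta$. For small $\epsilon$, the stopped process $e^{(\mu-\eta)s}\Theta(t_s)$ is a supermartingale. This gives the first bound.

For the second, let $\chi_L$ be the Dirichlet ground state on $[-L,L]$, with eigenvalue $\mu_L\to\mu$. Completing a square gives, for $\zeta>0$,

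$$(\mathcal L+\epsilon_s\partial_t)\chi_L^{1+\zeta}\ge-(1+\zeta)\Big(\mu_L+\frac{\epsilon_s^2}{2\zeta}\Big)\chi_L^{1+\zeta}.$$

Choose $L$ large, then $\zeta$ and $\epsilon$ small, and stop the resulting submartingale at $s_*$ and at the exit from $[-L,L]$. ∎

**Lemma 5.** *On $(0,\frac12)$, the function $\mu$ is continuous and nonincreasing, and*

$$r<\mu<\min\{2r,\tfrac12\}.$$

*In particular $\beta_*\in(\frac14,\frac13)$ and $\beta_\dagger\in(\frac16,\frac14)$ exist and are unique.*

*Proof.* Continuity follows from Lemma 4 and the continuity of $m$ in $\beta$. Integrating $\mathcal L\chi=-\mu\chi$ gives $\mu\int\chi=\int\Phi''\chi$, so $r<\mu<\frac12$.

*The bound $\mu<2r$.* Put $v=m/H$. By (12),

$$H'/H=-2\Phi'-2rv,\qquad\tfrac12v'-\Phi'v=rv^2-\tfrac12.\tag{13}$$

The first identity gives $v\le1/(2\Phi')$ for large positive $t$. So $v$ and $v'$ grow at most polynomially. The second gives $\mathcal L^*v=2rvv'$, where $\mathcal L^*$ is the adjoint for Lebesgue measure. Since $v'=-1-vH'/H>-1$,

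$$-\mu\int\chi v=\int\chi\,\mathcal L^*v>-2r\int\chi v.$$

*Monotonicity.* We use the sliding method [12]. Regard $Y=\beta H$ as a function of $\omega=\Phi'(t)$, and put $J=\frac12-Y$. Then $Y$ decreases from $\beta$ to $0$, and

$$\tfrac12J^2Y''-\tfrac12JY'^2+\omega JY'+Y(\beta-Y)=0.$$

By (13), $\log Y=-2\omega^2+o(\omega)$ as $\omega\to+\infty$.

Let $\beta_1<\beta_2$, and let $\omega_i(Y)$ be the inverse functions. The difference $\omega_1-\omega_2$ tends to $0$ as $Y\to0$, and to $-\infty$ as $Y\to\beta_1$. Suppose it has a positive maximum $c$. Then $\tilde Y=Y_2(\cdot-c)$ touches $Y_1$ from above. Subtracting the equations at the contact point gives

$$\tfrac12J^2(\tilde Y''-Y_1'')-cJY_1'+(\beta_2-\beta_1)Y_1=0.$$

This is impossible, since the first term is nonnegative and the others are positive. Hence $\Phi_1''\ge\Phi_2''$ at equal values of $\Phi'$.

The function $e^{2\Phi_2}\chi_2'$ is decreasing, so $\chi_2$ increases up to some $t_0$ and decreases afterwards. Translate $\Phi_1$ so that $\Phi_1'(t_0)=\Phi_2'(t_0)$. ODE comparison gives $(\Phi_1'-\Phi_2')\chi_2'\le0$, hence $\mathcal L_1\chi_2\le-\mu(\beta_2)\chi_2$. A positive supersolution bounds the principal eigenvalue from below, so $\mu(\beta_1)\ge\mu(\beta_2)$. ∎

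### Reduction at a wall

**Conventions.** Fix $q=1-\tau$ and small parameters $\delta\ll\eta=1/n$. Limits are taken in the order $\tau\to0$, $\delta\to0$, $\eta\to0$, and $o(1)$ in exponents refers to this order. We consider times $p$ with $\tau\le\tau_p\le\tau^\eta$. We write $\tilde O(Y)$ for a quantity bounded by $\tau^{-C\delta}Y$. *Negligible* means smaller than any prescribed power of $\tau$.

Let $X=(\pi,\varphi)$, and use the distance

$$D_p(X,X')=\big(|\pi-\pi'|+\lambda(p)|\varphi-\varphi'|\big)/\sqrt{\tau_p}.$$

It increases with $p$ near $1$, by (4). By Lemma 2, outside an event of negligible probability,

$$D_p(X_{p'},X_1)\le\tau^{-\delta}\quad\text{for all }p'\ge p,\qquad|X_1|\le\tau^{-\delta}.\tag{14}$$

By Doob's inequality, outside another such event, the failure of (14) has negligible conditional probability given $\mathcal F_p$, simultaneously for all $p$. The same is true of its contribution to conditional moments. We stop the process when this ceases to hold, and omit the resulting negligible errors. In particular, (14) may be used inside conditional expectations.

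A set $S\subset\mathbb R^{2K}$ has *weight at most $\tau^\rho$* if

$$\mathbb P\big(D_q(X_1,S)\le\tau^{-\delta}\big)\le\tau^{\rho-o(1)}.$$

One may equivalently replace $X_1$ by $X_q$, or $\delta$ by a multiple of $\delta$.

**Wall coordinates.** Let $y(h)$ be an affine function with unit gradient, or the signed distance to a smooth piece of $\partial\mathcal R$, positive inside $\mathcal R$. At time $p$, freeze $\nu=-\nabla y(h_p)$ and $e=h_p+y(h_p)\nu$. For later times put $g=-\nu\cdot(\pi-e)$ and $\psi=\nu\cdot\varphi$. We say the state is *at the wall* at time $p$ if $y(h_p)=\tilde O(\sqrt{\tau_p})$ and, conditionally on $\mathcal F_p$,

$$\psi_1\ge0,\qquad(g_1)_-=\tilde O(\tau_p),\qquad g_1\psi_1=\tilde O(\tau_p^{1+r}).\tag{15}$$

For a signed distance, (15) is automatic when $y(h_p)=\tilde O(\sqrt{\tau_p})$ and only one smooth piece, of curvature $\tilde O(1)$, is within reach. Indeed, (6) and (14) give $h_1-h_p=\tilde O(\sqrt{\tau_p})$ and $\varphi_1=\tilde O(\tau_p^r)$. So $g_1=y(h_1)+\tilde O(\tau_p)$. By Lemma 2, a nonzero $\varphi_1$ is an outward normal at a point where $y=0$.

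**Lemma 6.** *While the state is at the wall, $t=y(h_p)/\sqrt{\tau_p}$ satisfies*

$$\lambda\psi_p/\sqrt{\tau_p}=m(t)+o(1)(1+|t|).$$

*In the time $s=-\log\tau_p$, it obeys the hypothesis of Lemma 4 with arbitrarily small $\epsilon$.*

*Proof.* Start the half-line process from $y(h_p)$ at time $p$, with noise $-\nu\cdot B$. By (7), $d(g-\tilde g)=\lambda\,d(\psi-\tilde\psi)$, and initially $g_p-\tilde g_p=\lambda(\psi_p-\tilde\psi_p)$. The bracket of these two martingales is nondecreasing. Using (10) and (15),

$$\lambda(\psi_p-\tilde\psi_p)^2\le\mathbb E\big[(g_1-\tilde g_1)(\psi_1-\tilde\psi_1)\mid\mathcal F_p\big]\le\mathbb E\big[g_1\psi_1+(g_1)_-\tilde\psi_1\mid\mathcal F_p\big]=\tilde O(\tau_p^{1+r}).$$

Thus $\lambda(\psi_p-\tilde\psi_p)=\tilde O(\tau_p^{3/4})=o(\sqrt{\tau_p})$, and (11) gives the first claim. The drift of $y(h_p)$ is $x\psi_p+\frac12\nabla^2y=x\psi_p+\tilde O(1)$. Rescale and use (4). ∎

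We need one crude lower bound. If $e\in\mathcal R$, $|h_a-e|\le2\sqrt{\tau_a}$ and $\tau_p\le\tau_a/2$, then

$$\mathbb P\big(|h_p-e|\le\sqrt{\tau_p}\mid\mathcal F_a\big)\ge c(\tau_p/\tau_a)^C.\tag{16}$$

To see this, note that by (6) the drift is $O(\tau_a^{-1/2})$ within distance $3\sqrt{\tau_a}$ of $e$. By Girsanov's theorem, each halving of the remaining time then costs at most a constant factor. The law of $h$ at a fixed positive time has full support, so also $\mathbb P(|h_p-e|\le\sqrt{\tau_p})\ge c_e\tau_p^C$.

We record three consequences.

**(W1)** Given $\mathcal F_a$, the probability of remaining at a given wall throughout $[a,q]$ is at most $(\tau/\tau_a)^\mu\tau^{-o(1)}$. This follows from Lemmas 4 and 6.

**(W2)** At the wall at time $q$, the direction $\nu$ contributes $g_q\psi_q+\tilde O(\tau^{1+r})$ to $\mathcal C_q$, and $g_q\psi_q\ge-\tilde O(\tau^{1+r})$. If also $|t_q|\le L$, then $g_q\ge c_L\sqrt\tau$ and $\psi_q\ge c_L\sqrt\tau/\lambda$. This follows from (15), Lemma 6 and the positivity of $m$ and $t+m$.

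**(W3)** Let $e$ be a point near which $\partial\mathcal R$ is a smooth hypersurface with $\mathcal R$ on one side. With probability at least $\tau^{\mu+o(1)}$, the state at time $q$ is at this wall, near $e$, with $|t_q|\le L$. Indeed, (16) brings the process within $\tau^{\eta/2}$ of $e$ at time $1-\tau^\eta$, at cost $\tau^{C\eta}$. By (14) it then stays near $e$, and the second part of Lemma 4 applies.

## III. Wedge domain

In this section $\mathcal R$ is polyhedral.

### Cells

Choose a finite hyperplane arrangement such that $\mathcal R$ is a union of its relatively open cells $F$. The tangent cone of $\mathcal R$ is constant along each $F$. Choose a finite arrangement of linear hyperplanes such that the polars of all these cones are unions of its cells $N$.

Call $F\times N$ *admissible* if $F\subset\mathcal R$ and $N$ lies in the polar cone at $F$. By Lemma 2, $X_1$ belongs to an admissible cell.

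Let $c=F\times N$ be an admissible cell or a face of one, and fix $e\in F$. The direction space $T$ of $F$ is orthogonal to $N$, so

$$\mathbb R^K=T\oplus\operatorname{span}N\oplus W$$

for an orthogonal complement $W$. Call $j=\dim W$ the codimension of $c$. Let $S_j$ be the union of the closures of all such cells of codimension at least $j$. Proper faces of $c$ lie in $S_{j+1}$.

The *star* of $c$ consists of the admissible cells whose closure contains $c$. By orthogonality within each of them, all their points satisfy

$$\Pi_T\varphi=0,\qquad\Pi_N(\pi-e)=0,\tag{17}$$

where $\Pi_N$ projects on $\operatorname{span}N$.

Suppose that $D_a(X_a,c)\le2\tau^{-i\delta}$ and $D_a(X_a,S_{j+1})>\tau^{-(i+1)\delta}$, with $i=1$ or $2$. Then, conditionally on $\mathcal F_a$, **the point $X_1$ lies in the star of $c$**. To prove this, let $c'$ be the cell of $X_1$. By (14), $c$ and $c'$ are both within $2\tau^{-i\delta}$ of $X_a$. Cells with disjoint closures are at distance at least a constant times $\tau_a^{-1/2}$, so the closures meet. By Hoffman's bound [13], applied to each factor, their intersection is within $C\tau^{-i\delta}$ of $X_a$. It therefore cannot be a proper face of $c$.

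Now let $j=1$, $W=\mathbb R\nu$, $\pi_W=\nu\cdot(\pi-e)$ and $\varphi_W=\nu\cdot\varphi$. Each cell of the star other than $c$ enlarges exactly one of $F$ and $N$. So $(\pi_W,\varphi_W)$ lies on the coordinate axes.

If $\pi_W>0$ occurs in the star, then $\nu$ is tangent to $\mathcal R$ at $F$, and $\varphi_W>0$ cannot occur. The same holds with both signs reversed. Hence either one of $\pi_W,\varphi_W$ vanishes on the whole star, or, for a suitable sign of $\nu$,

$$\pi_W\le0,\qquad\varphi_W\ge0,\qquad\pi_W\varphi_W=0.$$

When these three relations hold we call $c$ a *wall cell*. They imply (15) for $y=-\nu\cdot(h-e)$. If $F\subset\partial\mathcal R$ has dimension $K-1$, then $F\times\{0\}$ is a wall cell, because $\mathcal R$ lies on exactly one side of $F$.

### Weights

**Lemma 7.** *The set $S_j$ has weight at most $\tau^{jr}$. Each wall cell has weight at most $\tau^\mu$.*

*Proof.* We use downward induction on $j$, with $S_{K+1}=\emptyset$. Let $c$ have codimension $j$, and let $\mathcal E=\{D_q(X_1,c)\le\tau^{-\delta}\}$. The exponent to be proved is $\rho=jr$, or $\rho=\mu$ for a wall cell. In both cases $S_{j+1}$ has weight at most $\tau^\rho$, by induction and the inequality $\mu<2r$.

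*Step 1: splitting the scales.* Put $q_i=1-\tau^{i\eta}$ for $1\le i\le n$, and

$$\mathcal B_i=\{D_{q_i}(X_{q_i},S_{j+1})\le\tau^{-3\delta}\}.$$

Let $\mathcal B_0$ be the sure event. Then $\mathbb P(\mathcal B_i)\le\tau^{i\eta\rho-o(1)}$. We claim that, for $a=q_{i+1}$ and outside $\mathcal B_{i+1}$,

$$\mathbb P(\mathcal E\mid\mathcal F_a)\le(\tau/\tau_a)^\rho\,\tau^{-o(1)}.\tag{18}$$

The events $\mathcal B_i\setminus\mathcal B_{i+1}$ and $\mathcal B_n$ cover the probability space. So (18) gives $\mathbb P(\mathcal E)\le\tau^{\rho(1-\eta)-o(1)}$, as required.

To prove (18) we may assume $a<q$. By (14) we may also assume $D_a(X_a,c)\le2\tau^{-\delta}$, so $X_1$ lies in the star of $c$. For a wall cell, the state on $\mathcal E$ is at the wall throughout $[a,q]$, and (W1) proves (18).

*Step 2: an arbitrary cell.* Taking conditional expectations in (17), we see that $\Pi_T\varphi_p$ and $\Pi_N(\pi_p-e)$ are negligible throughout $[a,q]$. Up to negligible errors, the $T$ and $N$ components of $h$ therefore solve the autonomous linear equations

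$$d\Pi_Th=\Pi_T\,dB,\qquad d\Pi_Nh=-b\,\Pi_N(h-e)\,dp+\Pi_N\,dB.\tag{19}$$

Let $a'=1-\tau_a/2$, and fix the noise after $a'$. Consider the starting points at time $a'$ whose trajectories obey (19) up to these errors and end with $|\Pi_W(h_q-e)|\le3\tau^{1/2-\delta}$.

Take two such points differing by $w\in W$. By (19), the difference of their trajectories has negligible $T$ and $N$ components. On the other hand, the drift is $-b\nabla u$ and $\operatorname{Hess}u\le I$. So their distance at time $q$ is at least $|w|\lambda(q)/\lambda(a')$. It follows that

$$|w|=\tilde O\big(\sqrt\tau\,\lambda(a)/\lambda(q)\big).$$

By (14), $h_{a'}$ lies in a ball of radius $\tilde O(\sqrt{\tau_a})$ with $\mathcal F_a$-measurable centre. By Fubini's theorem, the starting points in this ball that lead to $\mathcal E$ have volume

$$\tilde O\Big(\tau_a^{(K-j)/2}\big(\sqrt\tau\,\lambda(a)/\lambda(q)\big)^j\Big).$$

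Given $\mathcal F_a$, the density of $h_{a'}$ is at most $C\tau_a^{-K/2}$. This is Nash's argument [14]. The divergence of the drift is at least $-Kb$, and $\int_a^{a'}b\le C$. So the forward and backward evolutions are bounded on $L^1$, and both satisfy

$$\frac{d}{ds}\|P\|_2^2\le-\|\nabla P\|_2^2+Kb\|P\|_2^2$$

in their own time direction. Nash's inequality bounds each from $L^1$ to $L^2$ by $C\tau_a^{-K/4}$ over half the interval, and duality gives the density bound.

The later noise is independent of $\mathcal F_{a'}$. Multiplying volume by density proves (18) with $\rho=jr$. ∎

**Proposition 8.** *For a polyhedral region, $\partial\mathcal R\times\{0\}$ has weight at most $\tau^\mu$, and $\Gamma(q)=\tau^{1-\beta+\mu+o(1)}$.*

*Proof.* The set $\partial\mathcal R\times\{0\}$ is covered by wall cells and $S_2$, which gives the first claim. By (14), $\mathcal C_q=\tilde O(\tau^{1-\beta})$. There are three cases.

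- If $D_q(X_q,S_2)\le\tau^{-3\delta}$, the total contribution to $\Gamma$ is at most $\tau^{1-\beta+2r-o(1)}$ in absolute value.
- Otherwise, suppose $X_q$ is within $\tau^{-2\delta}$ of a cell of codimension one. Then $X_1$ lies in its star, and by (17) only the direction $W$ contributes to $\mathcal C_q$. The contribution vanishes unless the cell is a wall cell, in which case (W2) applies.
- In the remaining case, $X_1$ is confined to one cell of codimension zero. Then (17) gives $\mathcal C_q=0$.

By Lemma 7, (W2) and (W3), the second case contributes $\tau^{1-\beta+\mu+o(1)}$. This dominates the first, because $\mu<2r$. ∎

## IV. Curved boundaries and cusps

Put $S=\partial\mathcal R\times\{0\}$ and $\mathcal N=\{D_q(X_q,S)\le\tau^{-2\delta}\}$. Call the state *ordinary* if it is at a wall given by a single smooth piece of $\partial\mathcal R$, with $|t_q|\le L$.

### The boundary layer

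**Proposition 9.** *For a smooth region or a cusp, $S$ has weight at most $\tau^{\mu_{\mathcal R}}$. The state is ordinary with probability at least $\tau^{\mu_{\mathcal R}+o(1)}$, and*

$$\Lambda(q):=\mathbb E[\mathcal C_q;\mathcal N]=\tau^{1-\beta+\mu_{\mathcal R}+o(1)}.$$

*Proof for a smooth region.* Within the ball of radius $\tau^{-\delta}$, the boundary is a single graph on the scale $\tau^{C\delta}$, with curvature and curvature derivative $\tilde O(1)$. On $\mathcal N$, by (14), the state is at the wall throughout $[1-\tau^\eta,q]$. So (W1) gives the upper bound on the weight, and (W3) gives the lower bound on ordinary states.

On $\mathcal N$ the tangential part of $\varphi_1$ is $\tilde O(\tau^{r+1/2})$. Its contribution to $\mathcal C_q$ is therefore $\tilde O(\tau^{1+r})$. Now (W2) gives the estimate of $\Lambda$.

*Proof for a cusp.* The boundary consists of the arcs $z_2=\pm z_1^k$. By Lemma 2, a nonzero force is an outward normal to one of them, including at the origin. Define the *throat* at time $p$ by

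$$D_p(X_p,S)\le\tau^{-2\delta},\qquad z_1(h_p)^k\le\tau^{-3\delta}\sqrt{\tau_p}.$$

Near $S$ but outside the throat, only one arc is within reach, and this remains true at later times.

We first estimate the probability of the throat. Put $\tau_a=\tau^\eta$, $\tau_{a'}=\tau^{1-\eta}$ and $w=\tau^{1/2-\eta/4}$. For $p\in[a,a']$ consider the tube

$$z_1(h_p)=\tilde O(\sqrt{\tau_p}+w^{1/k}),\qquad z_2(h_p)=\tilde O(\sqrt{\tau_p}).$$

In the tube, (6) gives $\varphi_p=\tilde O(\tau_p^r)$. Use (14) and the equations of the arcs at the terminal time, and then take conditional expectations. This gives

$$z_1(\varphi_p)=\tilde O\big(\tau_p^r(\sqrt{\tau_p}+w^{1/k})^{k-1}\big),\qquad z_2(\pi_p)=\tilde O(\tau_p^{k/2}+w).$$

Compare $h$ with the linear diffusion

$$dz_1=dB^{(1)},\qquad dz_2=-bz_2\,dp+dB^{(2)}.\tag{20}$$

The drifts differ by $(-x\,z_1(\varphi_p),\ b\,z_2(\pi_p))$. The integral of the square of this difference over $[a,a']$ is

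$$\tilde O\big(\tau^{\eta(k-1)}+w^{2(k-1)/k}\log(1/\tau)+w^2/\tau_{a'}\big)=o(1).$$

Girsanov's theorem and Hölder's inequality, applied in both directions, show that an event inside the tube has the same polynomial probability exponent for $h$ as for (20), given $\mathcal F_a$.

Under (20), the coordinates at time $a'$ are independent Gaussians, with standard deviations $\tau^{O(\eta)}$ and $\tau^{\beta+O(\eta)}$. By (14), a trajectory in the throat at time $q$ has stayed in the tube. At time $a'$ it has $z_1=\tilde O(\tau^{1/2k})$ and $z_2=\tilde O(\sqrt{\tau_{a'}})$. So the throat has probability at most $\tau^{r+1/2k-o(1)}$.

Now repeat Step 1 of Lemma 7, with $\mathcal B_i$ the throat at time $q_i$, and with (W1) supplying (18). This bounds the weight of $S$ by $\tau^{\mu_{\mathcal R}}$.

For the lower bound, (W3) gives the exponent $\mu$. To obtain the exponent $r+1/2k$, first reach $|h_a|\le\sqrt{\tau_a}$ by (16), at cost $\tau^{C\eta}$. From there, (20) ends at time $a'$ in the set

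$$z_1^k\in[w,2w],\qquad|z_2|\le\sqrt{\tau_{a'}}$$

with probability $\tau^{r+1/2k+O(\eta)}$. Paths ending there stay in the tube, up to negligible probability. This follows by bounding the increments of the Gaussian martingales $z_1$ and $z_2/\lambda$ between $p$ and $a'$. So the same lower bound holds for $h$.

Finally use (16) on $[a',q]$ to approach the boundary point $(z_1,z_1^k)$, at a further cost $\tau^{C\eta}$. Since $w\gg\tau^{1/2-3\delta}$, the resulting state is outside the throat and is ordinary.

It remains to bound $\mathcal C_q$ from below in the throat. There the half-width $z_1(h_1)^k$ differs from an $\mathcal F_q$-measurable number by $\tilde O(\tau^{3/4})$, and $z_1(\varphi_1)=\tilde O(\tau^{r+1/4})$. The component $z_2(\varphi_1)$ can be positive only on the upper arc, and negative only on the lower arc. Hence two conditionally independent terminal states satisfy

$$(\pi_1-\pi_1')\cdot(\varphi_1-\varphi_1')\ge-\tilde O(\tau^{5/4-\beta}).$$

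Half the conditional mean of the left side is $\mathcal C_q$. Outside the throat, the smooth argument applies.

Thus $-\tilde O(\tau^{5/4-\beta})\le\mathcal C_q\le\tilde O(\tau^{1-\beta})$ on $\mathcal N$, while ordinary states have $\mathcal C_q\ge c_L\tau/\lambda$. The two probability bounds give the estimate of $\Lambda$. ∎

### The curvature term

**Proposition 10.** *For a smooth region or a cusp, with $Q=\mathbb E\operatorname{tr}A_1^2$,*

$$\Gamma(q)=\Lambda(q)+Z_c\tau-2Q\int_q^1\lambda+O\big(\tau\lambda^2\,\mathbb E|A_1|^3\big)+\tilde O(\tau^{1+r}).\tag{21}$$

*Proof.* Outside $\mathcal N$, (14) leaves two possibilities. In the first, $\pi_q$ is too far from the boundary for contact to occur, so $\varphi_1=A_1=0$ and $\mathcal C_q=0$. In the second, $\varphi_q$ is large enough to ensure $\varphi_1\ne0$, so $h_1$ lies on the boundary.

In the second case, all conditional outcomes lie on one smooth piece. For the cusp, this is because the two arcs have nearly opposite normals wherever they are close.

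Let $e$ be the point of this piece nearest to $\pi_q$. Let $\nu$ be its normal, $\Pi$ its tangential projection, and $A=|\varphi_q|\,\mathrm{II}(e)$. Put $\hat\pi=\pi_1-\pi_q$ and $\hat\varphi=\varphi_1-\varphi_q$. Expand the boundary and its normal at $e$, and subtract conditional means. This gives

$$\nu\cdot\hat\pi=\tilde O(\tau),\qquad\Pi\hat\varphi=A\hat\pi+\zeta,\qquad\zeta=\tilde O(\tau^{1/2+r}),$$

where $\zeta$ is conditionally centred. Therefore $\mathcal C_q=\mathbb E[\hat\pi\cdot A\hat\pi\mid\mathcal F_q]+\tilde O(\tau^{1+r})$.

Put $\zeta_p=\mathbb E[\zeta\mid\mathcal F_p]$. By (7),

$$(I+\lambda A)\,\Pi\,d\pi=\Pi\,dB-\lambda\,d\zeta_p.$$

Since $\lambda|A|=o(1)$, Itô's isometry gives

$$\mathcal C_q=\int_q^1\operatorname{tr}\big[A(I+\lambda(p)A)^{-2}\big]\,dp+\tilde O(\tau^{1+r}).$$

Expand in $\lambda A$, and use $A-A_1=\tilde O(\tau^r)$. On $\mathcal N$ we have $A_1=\tilde O(\tau^r)$, so adding that event to the expectations that define $Z_c$ and $Q$ stays within the stated error. ∎

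## V. Force and gap distributions at the jamming transition

We now prove the Theorem. In all three cases, $S=\partial\mathcal R\times\{0\}$ has weight at most $\tau^{\mu_{\mathcal R}}$, and ordinary states have probability at least $\tau^{\mu_{\mathcal R}+o(1)}$.

A positive gap implies $\varphi_1=0$, and a nonzero force implies $h_1\in\partial\mathcal R$. Therefore

$$C_h(\sqrt\tau)+C_f(\sqrt\tau/\lambda)\le\mathbb P\big(D_q(X_1,S)\le1\big)\le\tau^{\mu_{\mathcal R}-o(1)}.$$

Conversely, start from an ordinary state. By (W2), $g_1$ has conditional mean at least $c_L\sqrt\tau$, while $g_1=\tilde O(\sqrt\tau)$. So with conditional probability at least $\tau^{C\delta}$, the gap is positive and $\tilde O(\sqrt\tau)$. The same argument applies to $\psi_1$ on the scale $\sqrt\tau/\lambda$. Hence

$$C_h(\epsilon)=\epsilon^{2\mu_{\mathcal R}+o(1)},\qquad C_f(\epsilon)=\epsilon^{\mu_{\mathcal R}/r+o(1)}.$$

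These are the formulas for $\gamma$ and $\theta$.

### Determination of $\kappa$

Let $q\to1$ within the support of $dx$. For a polyhedral region, Lemma 3 and Proposition 8 give $Z=\tau^{\mu-\beta+o(1)}$. Thus $Z>0=Z_c$ and $\mu=\beta$.

In the other two cases, Lemma 3 and (21) give

$$Z-Z_c=\frac{\Lambda(q)}\tau-\frac{2Q}\tau\int_q^1\lambda+O\big(\lambda^2\,\mathbb E|A_1|^3\big)+\tilde O(\tau^r).$$

The first term on the right is positive and equals $\tau^{\mu_{\mathcal R}-\beta+o(1)}$. The others tend to zero. If $Z\ne Z_c$, it follows that $Z>Z_c$ and $\mu_{\mathcal R}=\beta$.

Suppose $Z=Z_c$. Since $\mu_{\mathcal R}<\frac12$, the first term is much larger than $\tilde O(\tau^r)$. This excludes $Q=0$, for then $A_1=0$ almost surely and nothing could cancel it. So $Q>0$. The first term must then match the second, which is of order $\tau^{\beta+o(1)}$. This gives $\mu_{\mathcal R}=2\beta$.

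Both $\mu(\beta)$ and $\frac12-\beta+\frac1{2k}$ are nonincreasing in $\beta$. Solving the two equations gives the table. ∎

### Proof of the Corollary

For $k\ge6$ we have $\frac{k+1}{4k}\le\frac7{24}<\beta_*$, and also $\beta_\dagger<\beta_*$. So both entries in the last row of the table are below $\beta_*$. Substituting $\beta=\mu_{\mathcal R}=\frac{k+1}{4k}$ gives the rational exponents.

The ReLU machine has $\Delta=K^{-1}\sum_i(h^{(i)}-\sigma)_+-\sigma$. For $\sigma>0$, its region is the union of the half-spaces

$$\sum_{i\in I}h^{(i)}\ge(K+|I|)\sigma,\qquad\emptyset\ne I\subset\{1,\dots,K\}.$$

By Lemma 2, a nonzero force is an outward normal to one of them at a point of its boundary. Hence $h_1\cdot\varphi_1\le0$, which contradicts $Z>0$.

For the parity machine with $\sigma>0$, each component of $\{\prod_ih^{(i)}\ge\sigma\}$ is convex, so $Z_c\ge0$. On the boundary, $h\cdot\nabla\Delta=K\sigma>0$, so $h_1\cdot\varphi_1<0$ whenever $\varphi_1\ne0$. That event has positive probability by the force law. Thus $Z<Z_c$, again a contradiction. ∎

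## References

[1] S. Franz, S. Hwang and P. Urbani, *Jamming in multilayer supervised learning models*, arXiv:1809.09945.

[2] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, J. Stat. Mech. P10009 (2014).

[3] S. Franz and G. Parisi, *The simplest model of jamming*, J. Phys. A **49**, 145001 (2016).

[4] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017).

[5] B. L. Annesi, E. M. Malatesta and F. Zamponi, *Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks*, arXiv:2410.06717.

[6] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300.

[7] M. Wyart, Phys. Rev. Lett. **109**, 125502 (2012).

[8] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint, 24 September 2026, github.com/openai/math.

[9] C. Brito, H. Ikeda, P. Urbani, M. Wyart and F. Zamponi, *Universality of jamming of non-spherical particles*, arXiv:1807.01975.

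[10] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[11] J.-C. Mourrat, *Un-inverting the Parisi formula*, Ann. Inst. H. Poincaré Probab. Statist. (2025).

[12] H. Berestycki and L. Nirenberg, Bol. Soc. Brasil. Mat. **22**, 1 (1991).

[13] A. J. Hoffman, J. Res. Natl. Bur. Stand. **49**, 263 (1952).

[14] J. Nash, Amer. J. Math. **80**, 931 (1958).
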